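# The Computational Price of Risk-Averse Treatment Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a risk-averse planner with a budget can compute whom to treat when treatment costs differ across people. For every spectral risk measure, we show that an allocation of $n$ individuals with polynomially bounded costs can be computed to any inverse-polynomial accuracy in time $2^{\mathrm{polylog}\,n}$. Polynomial time is out of reach. Under the Exponential Time Hypothesis, regret $n^{-\theta}$ cannot be attained in time $n^{o(\log n)}$ for any $\theta>0$. This holds for Gini welfare and for every other smooth spectral measure except the mean. For an explicit law-invariant coherent measure outside the spectral class, the same task is NP-hard. As a consequence, smooth risk-averse policy learning has a statistical–computational gap of quasi-polynomial size: root-$n$ regret against all feasible rules is attainable in quasi-polynomial time, while no polynomial rate is attainable in polynomial time.

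***Keywords—*** Treatment allocation, budget constraints, coherent risk measures, Gini welfare, regret, computational complexity.

## 1. Introduction

Once a planner has chosen a risk measure and learned the effects of a treatment, can she find the best way to spend her budget? For the risk-neutral planner of Manski (2004) and Kitagawa and Tetenov (2018), this is a knapsack problem. Ranking people by gain per dollar solves it up to one individual.

Burgh and Melo (2026) replace mean welfare with a coherent risk measure, in a model where people select into treatment. They present the Kusuoka representation, which builds every law-invariant criterion from average values-at-risk (AV@R), as a route to tractability. Their algorithm covers a single AV@R and a cap on the number treated. It fixes one welfare threshold, ranks individuals, and searches over the threshold.

Two things change beyond that case. A criterion such as Gini welfare mixes a continuum of AV@Rs, so it has a continuum of thresholds. Self-selection also makes costs unequal, because even a flat subsidy is paid only to those who take it up. This paper determines, up to the power of the logarithm in the exponent, how hard the resulting problem is.

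**Contributions.** First, we give a quasi-polynomial algorithm for every spectral risk measure, with individual-specific costs and any fixed number of budgets (Theorem 3.1). It needs no margin condition and no restriction on the policy class. The main idea is that, at an optimum, cheap reallocations can reinforce one another in only polylogarithmically many parts of the welfare axis. After those parts are guessed, repeated linearization of the objective converges geometrically.

Second, we show that quasi-polynomial time is necessary, under the Exponential Time Hypothesis, for each fixed spectral measure that is smoothly curved somewhere (Theorem 4.1). We also exhibit a coherent, non-spectral measure for which the problem is NP-hard (Theorem 4.2).

Third, we translate these results into the cost of attaining a root-$n$ regret guarantee (Corollary 4.1).

### 1.1. Related Literature

Table 1 orders the results by welfare criterion.

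| Criterion | Sufficient time | Lower bound |
|---|---|---|
| Mean, or a fixed finite mixture of AV@Rs | Polynomial (standard) | |
| Spectral | $2^{\mathrm{polylog}\,n}$ (**this paper**) | No $n^{o(\log n)}$ if smoothly curved (**this paper**) |
| Law-invariant coherent | | NP-hard for some fixed measure (**this paper**) |

*Table 1. Time needed for regret $n^{-\theta}$, with integer costs at most $n$.*

Bhattacharya and Dupas (2012) and Sun et al. (2021) study risk-neutral allocation under a budget. Kitagawa and Tetenov (2021) and Fan, Qi and Xu (2025) prove statistical guarantees for rank-dependent and AV@R welfare over restricted policy classes. Do and Usunier (2022) maximize generalized Gini welfare of utilities that are first averaged over a lottery. That problem is concave, and ours is not.

Our algorithm works through a selection problem on intervals and points. The closest algorithmic work gives approximation schemes for dense subgraphs of interval graphs (Nonner, 2016) and of convex bipartite graphs (Alimi et al., 2026). Those schemes are polynomial for each fixed accuracy, whereas a regret rate requires inverse-polynomial accuracy. Alimi et al. leave open whether their problems are NP-hard. Proposition 3.1 solves densest $k$-subgraph on convex bipartite graphs exactly in quasi-polynomial time, even with vertex weights.

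Two tools are borrowed. The counting of distinct subset sums is classical (see Tao and Vu, 2006). Obtaining an $n^{\log n}$ lower bound from a reduction of size $2^{O(\sqrt\nu)}$ is also standard (see Aaronson, Impagliazzo and Moshkovitz, 2014).

### 1.2. Organization

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 gives the lower bounds and their statistical consequence. Section 5 concludes. Appendix A contains the proofs.

## 2. Treatment Allocation under a Budget

### 2.1. Causal Model

Individual $i\in\{1,\dots,n\}$ has conditional mean outcome $a_i$ without the intervention and $b_i$ with it, both scaled to $[0,1]$. In the Roy model used by Burgh and Melo, compulsory treatment gives
$$b_i-a_i=\int_0^1\mathrm{MTE}(X_i,\nu)\,d\nu$$
(Sasaki and Ura, 2024). If the intervention is a subsidy that raises the propensity score from $v_i$ to $v_i'$, the integral runs from $v_i$ to $v_i'$ (Heckman and Vytlacil, 2005), and the expected cost is proportional to $v_i'$.

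As in Burgh and Melo's regret analysis, we take $a_i$ and $b_i$ as given. Errors of at most $\epsilon$ in them add at most $2\epsilon$ to the regret of an allocation.

There are $d$ resources. Treating $i$ costs $c_i\in\{0,\dots,C\}^d$, and the budget is $B\in\mathbb Z_+^d$. An *allocation* is a set $S$ with $c(S)=\sum_{i\in S}c_i\le B$. Its welfare $W^S$ equals $b_i$ if $i\in S$ and $a_i$ otherwise, for $i$ drawn uniformly. Its *regret* under a criterion $\rho$ is
$$\max_{c(S')\le B}\rho(W^{S'})-\rho(W^S).$$

### 2.2. Risk-Averse Criteria

A criterion is *coherent* if it is monotone, translation equivariant, concave and positively homogeneous. The law-invariant coherent measures on $L_p$ are infima of spectral measures (Kusuoka, 2001; Acerbi, 2002).

**Definition 1.** Let $g:[0,1]\to[0,1]$ be continuous, convex and nondecreasing, with $g(0)=0$ and $g(1)=1$. The *spectral measure* $\rho_g$ is $\rho_g(W)=\int_0^1 g'(1-q)F_W^{-1}(q)\,dq$. For $W\in[0,1]$ this equals
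$$\rho_g(W)=\int_0^1 g\big(\mathbb P(W>t)\big)\,dt. \tag{1}$$

Throughout, we assume that $g$ can be evaluated to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. Running times omit a factor polynomial in the input length.

**Example 2.1.** AV@R at level $\beta$ has $g(p)=(p-1+\beta)_+/\beta$. For a mixture of $m$ AV@Rs, one can try all $(2n)^m$ choices of thresholds in the formula of Rockafellar and Uryasev (2000) and solve a knapsack problem for each.

**Example 2.2.** Gini welfare has $g(p)=p^2$, and extended Gini welfare has $g(p)=p^\gamma$ with $\gamma>1$. On a finite population, spectral measures are the generalized Gini functions of Weymark (1981).

Although $\rho_g$ is concave in the random variable, (1) shows that it is convex in the distribution. Treating people whose intervals $[a_i,b_i]$ overlap therefore has increasing returns. This is the source of the difficulty.

## 3. A Quasi-Polynomial Algorithm

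**Theorem 3.1.** *For every spectral measure and every $\epsilon\in(0,1/2)$, a deterministic algorithm finds an allocation with regret at most $\epsilon$ in time*
$$\exp\Big(\big(d\log(nC/\epsilon)\big)^{O(1)}\Big).$$
*The allocation satisfies all the budgets.*

In particular, for fixed $d$ and polynomial $C$ and $1/\epsilon$, the problem is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. The rest of this section describes the method.

### 3.1. Intervals and Points

Consider a finite set of *items*, each an interval or a point. All points and interval endpoints occupy distinct positions in $\{1,\dots,N\}$. An *incidence* is a pair consisting of an interval and a point inside it. Each item has a rational weight $h$, of either sign, and a cost in $\mathbb Z_+^d$. For a set $Y$ of items, put
$$F(Y)=h(Y)+\#\{\text{incidences within }Y\}.$$
We take $N\ge2$ to be a power of two that also bounds the total cost in each coordinate. Logarithms are to base two.

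**Proposition 3.1.** *The maximum of $F(Y)$ subject to $c(Y)\le B$ can be found exactly in time $\exp((d\log N)^{O(1)})$.*

In the application, the intervals are individuals and the points encode the curvature of $g$. Call a quantity *small* if it is bounded by a fixed polynomial in $d\log N$. For the analysis, fix an optimal set $S$.

### 3.2. Exchanges and Critical Ranges

An *exchange* in a set $U$ of items is a pair $(A,D)$ with $A\subseteq U\setminus S$, $D\subseteq U\cap S$ and $c(A)=c(D)$. Its loss is
$$\operatorname{loss}(A,D)=F(S)-F\big((S\setminus D)\cup A\big)\ge0 .$$
For disjoint sets of items, $E(A,A')$ denotes the number of incidences with one member in each.

A *range* is a set $J$ of consecutive positions. Let $V(J)$ be the items lying wholly in $J$. Let $P^-(J)$ be the intervals that have only their right endpoint in $J$, and $P^+(J)$ those that have only their left endpoint in $J$. Set
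$$s=\lceil d\log(N+1)\rceil,\qquad \Lambda=4s+2.$$

**Definition 2.** A range $J$ is *critical* if there are an exchange $(A,D)$ in $P^-(J)$ or in $P^+(J)$, and an exchange $(A',D')$ in $V(J)$, such that
$$E(A,A')+E(D,D')>\Lambda\big(\operatorname{loss}(A,D)+\operatorname{loss}(A',D')\big). \tag{2}$$

**Lemma 3.1 (Few Critical Ranges).** *Any family of disjoint critical ranges has at most $4s(2\log N+1)$ members.*

We use the lemma to build a tree of ranges. The root is $\{1,\dots,N\}$. Its children are the maximal proper dyadic ranges that contain no critical dyadic range. They partition the root, because a single position is never critical. Below them, ranges are halved down to single positions.

The dyadic parent of each child of the root is either the root or a range containing a critical range. Lemma 3.1, applied at each dyadic length, shows that the number of these children is small. The tree has depth at most $\log N$, and **no node other than the root is critical**.

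For a node $v$ with range $J_v$, write $V_v=V(J_v)$, and let $M_v$ be the points in $J_v$. Let $P_v$ be the intervals whose endpoints lie in two different children of $v$. Let $G_v(Y)$ count the incidences between $Y\cap P_v$ and $Y\cap M_v$. Then $F=h+\sum_vG_v$, where the sum is over internal nodes.

### 3.3. Linearization

**Definition 3.** A *template* $\tau$ at an internal node $v$ consists of:

- a *reference set* $T\subseteq P_v\cup M_v$;
- a partition of each child of $v$ into ranges, called *pieces*;
- a number $k_Q$ for each *cell* $Q$.

The cells group the intervals of $P_v$ by the pieces containing their two endpoints and by membership in $T$. They group the points of $M_v$ by piece and by membership in $T$. A set $Y$ *matches* $\tau$ if $|Y\cap Q|=k_Q$ for every cell.

The quality of a reference set is measured as follows. Call an item of $P_v\cup M_v$ an *error* if it belongs to exactly one of $S$ and $T$. Let $\Phi_v(T)$ count the incidences between two errors in which the point lies in a child containing an endpoint of the interval.

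**Lemma 3.2 (Templates).** *(i) From $\tau$ one can compute an affine function $\ell_\tau$ of the indicator of $Y$, and an integer width $\mu_\tau\le N|P_v|$, such that*
$$\ell_\tau(Y)\le G_v(Y)\le \ell_\tau(Y)+\mu_\tau\quad\text{whenever $Y$ matches $\tau$.}$$
*(ii) For every $T$ and $\delta\in(0,1)$, some template with reference set $T$ and $O(\delta^{-1}\log N)$ pieces per child is matched by $S$ and has width at most $\delta\,\Phi_v(T)$.*

From now on,
$$\delta=\frac1{8\Lambda(1+\log N)+4},$$
and we use only templates that obey the bound on pieces in (ii). Each therefore has a small number of cells.

### 3.4. Contraction

Suppose that every internal node $v$ has a list $\mathcal L_v$ of templates. The subproblem $\mathrm{Solve}(u)$ at a node $u$ takes three inputs: a template at each proper ancestor of $u$, a number $r_Q$ for each point cell of those templates, and a cost vector $\mathbf b$.

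It chooses $Y\subseteq V_u$, and a template $\tau_v\in\mathcal L_v$ at every internal node $v$ in the subtree of $u$. The set $Y$ must match the chosen templates and satisfy $c(Y)=\mathbf b$ and $|Y\cap Q|=r_Q$. The objective to be maximized is $h(Y)+\sum_v\ell_{\tau_v}(Y)$, summed over both the given and the chosen templates. Ties are broken by a fixed rule.

**Lemma 3.3.** *If all lists have size $\exp((d\log N)^{O(1)})$, then $\mathrm{Solve}$ can be computed in time $\exp((d\log N)^{O(1)})$.*

Now fix templates $\tau_v\in\mathcal L_v$ matched by $S$, with total width $\mu=\sum_v\mu_{\tau_v}$. We construct new reference sets in three steps.

1. For each node $u$ other than the root, let $Y_u$ be the output of $\mathrm{Solve}(u)$ given the fixed templates of its ancestors, $r_Q=|S\cap V_u\cap Q|$ and $\mathbf b=c(S\cap V_u)$.
2. For each interval cell $Q$ of $\tau_v$, let $Y_Q$ maximize $\ell_{\tau_v}$ among subsets of $Q$ with the same size and cost as $S\cap Q$.
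3. Let $T'_v$ consist of these sets $Y_Q$ and of the points in $Y_u$ for the children $u$ of $v$.

**Lemma 3.4 (Contraction).** $\sum_v\Phi_v(T_v')\le\mu/(2\delta)$.

By Lemma 3.2(ii), the total width can therefore be halved. The set $T_v'$ depends on $S$ only through the templates on the path from $v$ to the root and a small number of integers. Below $v$, the procedure optimizes over the lists and does not need to know which templates are correct. This keeps the lists short over $O(\log N)$ rounds.

## 4. Lower Bounds and Regret Guarantees

The Exponential Time Hypothesis (ETH) implies that 3-colorability of a graph with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo, Paturi and Zane, 2001).

**Assumption 1 (Curvature).** On some open subinterval of $(0,1)$, $g$ is three times continuously differentiable and $g''>0$.

Every smooth $g$ other than $g(p)=p$ satisfies this, as do all the extended Gini criteria.

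**Theorem 4.1.** *Fix $g$ satisfying Assumption 1, and fix $\theta>0$. Consider instances with one budget and integer costs at most $n$. Under ETH, no algorithm attains regret $n^{-\theta}$ for $\rho_g$ in time $n^{o(\log n)}$. A polynomial-time algorithm would also decide whether an $m$-vertex graph has a $k$-clique in time $2^{O(k)}m^{O(1)}$, so that $\mathrm{FPT}=\mathrm{W}[1]$.*

Theorems 3.1 and 4.1 have a common cause. A budget carries $O(\log n)$ bits. In the lower bound, these bits force the planner to choose exactly one group from each of about $\log n$ families. In Lemma 3.1, the same count limits the number of places where the budget can hold back increasing returns.

Outside the spectral class there is no such limit.

**Theorem 4.2.** *There is a fixed law-invariant coherent risk measure $\rho^\star$, finite on $L_1$, for which attaining regret $n^{-\theta}$ is NP-hard for every $\theta>0$. This holds even with unit costs.*

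Finally, let $(a_i,b_i,c_i)$ be an i.i.d. sample from a population with one resource, integer costs at most $n$, and per capita budget $\kappa>0$. A *learner* returns a priority index, a function of $(a,b,c)$ that can be evaluated within the learner's running time. Members of the population with a positive index are served in decreasing order of the index until the budget runs out. Ties are broken by a lottery number included among the covariates. Regret is measured against all measurable rules that meet the budget.

**Corollary 4.1.** *(i) If $g$ is $L_g$-Lipschitz, a learner running in time $2^{\mathrm{polylog}\,n}$ has expected regret $O(L_g/\sqrt n)$, uniformly over populations. Its index is $(\hat u(b)-\hat u(a))/c$ for a concave function $\hat u$.*

*(ii) Under Assumption 1 and the randomized form of ETH, no learner running in time $n^{o(\log n)}$ has expected regret $O(n^{-\theta})$ uniformly over populations, for any $\theta>0$.*

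## 5. Conclusion and Extensions

With unequal costs, the choice of risk measure determines whether the planner's problem can be solved efficiently. A fixed number of tail levels takes polynomial time. A smooth continuum of tail levels takes quasi-polynomial time. An infimum over spectral measures can make the problem NP-hard.

These are worst-case results, and the algorithm is not practical, since the power of the logarithm in its exponent is large. We do not determine the optimal power. The lower bound of Theorem 4.1 uses unequal costs and a smooth region of $g$, so it says nothing about a pure headcount cap or about singular Kusuoka measures. Multi-valued treatments also remain open.

## Appendix A. Proofs

### Proof of Lemma 3.1

For any exchange, expanding $F$ gives
$$F(S\cup A)+F(S\setminus D)-2F(S)=E(A,D)-\operatorname{loss}(A,D)\ge-\operatorname{loss}(A,D). \tag{3}$$

The left side of (2) is an integer in $[1,N^2]$. Classify the critical ranges by the dyadic size of this integer and by whether they use $P^-$ or $P^+$. It suffices to show that each class has at most $2s$ members.

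By symmetry, consider ranges $J_1<\dots<J_r$ that use $P^-$. Let $(A_j,D_j)$ and $(A_j',D_j')$ be their exchanges, and suppose that the left sides of (2) lie in $[\gamma,2\gamma)$. Put $w_j=c(A_j)$ and $w_j'=c(A'_j)$. Suppose that $r>2s$.

Scan the indices from left to right. Keep $j$ if $w_j$ is not a combination, with coefficients in $\{0,\pm1\}$, of the vectors already kept. The kept vectors have distinct subset sums: otherwise, the largest index in the symmetric difference of two such subsets would not have been kept. The $A_j$ are disjoint, so these sums lie in $\{0,\dots,N\}^d$. Hence at most $s$ indices are kept. Scan the vectors $w_j'$ in the same way, but from right to left.

Some index $l$ is kept in neither scan. So there are $e,e'\in\{0,\pm1\}^r$, each with at most $s+1$ nonzero entries, such that
$$e_l=e'_l=1,\qquad \sum_je_jw_j=\sum_je_j'w_j'=0,$$
where $e$ is supported on $j\le l$ and $e'$ on $j\ge l$.

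Form $S^+$ from $S$ by adding $A_j$ when $e_j=1$ and removing $D_j$ when $e_j=-1$, and likewise for the primed sets. Form $S^-$ in the same way from $-e$ and $-e'$. Both sets have cost $c(S)$.

The moved sets are disjoint. An interval ending in $J_j$ contains no point of a later range, and there are no incidences between different sets $V(J_j)$. Thus the only incidences between different moved sets are those between the two sets with index $l$. At most $2s+1$ indices are involved, and by (2) the two losses at each index sum to less than $2\gamma/\Lambda$. By (3),
$$F(S^+)+F(S^-)-2F(S)>E(A_l,A_l')+E(D_l,D'_l)-(2s+1)\frac{2\gamma}{\Lambda}\ge0 .$$
This contradicts the optimality of $S$. ∎

### Proof of Lemma 3.2

(i) Put $z=\mathbf 1_Y-\mathbf 1_T$ on $P_v\cup M_v$. Then $G_v(Y)$ is an affine function of $\mathbf 1_Y$ plus $\sum z_iz_p$, where the sum is over incidences $(i,p)$.

Suppose that $Y$ matches $\tau$. On each cell $Q$, the nonzero entries of $z$ have a known common sign, and their number $m_Q$ is determined by $k_Q$. Consider the contribution of an interval cell $Q$ and a point cell $Q'$.

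- If the piece of $Q'$ is not an endpoint piece of $Q$, then either every pair is an incidence or none is. The contribution is a known constant.
- Otherwise the contribution lies in a known interval of length $m_Qm_{Q'}$.

Define $\ell_\tau$ by replacing each contribution with its lower bound. The width is
$$\mu_\tau=\sum_{\text{pieces }I}p_Iq_I\le N|P_v|,$$
where $p_I$ counts the intervals with $z\neq0$ and an endpoint in $I$, and $q_I$ counts the points of $I$ with $z\ne0$.

(ii) In each child, rank the right endpoints of error intervals from right to left. Make singleton pieces at the ranks
$$r_1=1,\qquad r_{j+1}=\lfloor(1+\delta)r_j\rfloor+1.$$
Do the same for left endpoints, ranked from left to right. Take the remaining maximal ranges as the other pieces, and set $k_Q=|S\cap Q|$. There are $O(\delta^{-1}\log N)$ pieces per child.

The chosen singletons contain no points. Consider any other piece. If it lies to the right of the right endpoint of rank $1$, it contains no ranked right endpoint. Otherwise, let $r_j$ be the largest chosen rank to its right. The piece contains at most $r_{j+1}-r_j-1\le\delta r_j$ ranked right endpoints, and it is covered by the $r_j$ intervals of rank at most $r_j$. Left endpoints are symmetric.

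Thus $p_I$ is at most $\delta$ times the number of error intervals that cover $I$ and have an endpoint in the same child. Multiplying by $q_I$ and summing proves the claim. ∎

### Proof of Lemma 3.3

At a leaf there is at most one item. At an internal node $u$, enumerate the following:

- the template $\tau_u\in\mathcal L_u$;
- the division of $\mathbf b$ among the interval cells of $\tau_u$ and the children of $u$;
- the division among the children of the required count in each point cell, for $\tau_u$ and for the ancestors' templates.

Apart from $\tau_u$, these choices consist of a small number of integers in $\{0,\dots,N\}$.

Given the choices, the objective separates, up to a known constant. Each child contributes an instance of $\mathrm{Solve}$. Each interval cell contributes the maximization of a linear function over subsets of prescribed size and cost, which the knapsack recursion solves in time $N^{O(d)}$. The recursion has depth at most $\log N$, so the stated bound follows. ∎

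### Proof of Lemma 3.4

Suppose that a set $Y$ matches a template $\tilde\tau_v$ at every internal node, and that
$$h(Y)+\sum_v\ell_{\tilde\tau_v}(Y)\ge h(S)+\sum_v\ell_{\tau_v}(S). \tag{4}$$
Lemma 3.2(i) then gives $F(Y)\ge F(S)-\mu$.

*Step 1: The exchanges are cheap.* Replacing $S\cap V_u$ by $Y_u$ is an exchange. Call its loss $\operatorname{loss}_u$. Perform these exchanges simultaneously at all nodes $u$ of one depth.

The resulting set matches the templates chosen by $\mathrm{Solve}$ within these subtrees. It matches the fixed templates elsewhere, because the counts $r_Q$ are preserved. It satisfies (4), because $S\cap V_u$ with the fixed templates is feasible for each call. There are no incidences between different sets $V_u$ of one depth, so their losses add and total at most $\mu$. Summing over depths,
$$\sum_u\operatorname{loss}_u\le\mu\log N. \tag{5}$$

Next, replace $S\cap Q$ by $Y_Q$ in all interval cells at all nodes, leaving the points unchanged. The result matches the fixed templates and satisfies (4). With the points fixed, $F$ is affine, so the losses add again:
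$$\sum_Q\operatorname{loss}_Q\le\mu. \tag{6}$$

*Step 2: Errors of equal sign.* Fix a child $u$ of $v$ and a side $\pm$. The set $P_v\cap P^\pm(J_u)$ is a union of interval cells. Passing from $S$ to $T_v'$ on this set is therefore an exchange $(A,D)$, whose loss is the sum of the losses of its cells. Let $(A',D')$ be the exchange that replaces $S\cap V_u$ by $Y_u$. Define
$$\alpha_u^\pm=E(A,A')+E(D,D'),\qquad \beta_u^\pm=E(A,D')+E(D,A').$$
Then $\Phi_v(T_v')=\sum(\alpha_u^\pm+\beta_u^\pm)$, summed over the children of $v$ and both sides.

Since $J_u$ is not critical,
$$\alpha_u^\pm\le\Lambda\big(\operatorname{loss}(A,D)+\operatorname{loss}_u\big).$$
Each interval cell occurs for two pairs $(u,\pm)$, and each node $u$ occurs with two sides. By (5) and (6), the sum of all the $\alpha_u^\pm$ over the tree is at most $2\Lambda(1+\log N)\mu$.

*Step 3: Errors of opposite sign.* On $P_v\cup M_v$, take the intervals from either $S$ or $T_v'$, and independently take the points from either. All four resulting sets match $\tau_v$. The mixed second difference of an affine function over these four sets is zero, so that of $G_v$ is at least $-2\mu_{\tau_v}$.

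An interval that covers a whole child $u$ contributes nothing there to this difference, because $S$ and $T'_v$ have equally many points in $J_u$. The difference therefore equals $\sum(\alpha_u^\pm-\beta_u^\pm)$. It follows that
$$\Phi_v(T_v')\le2\sum\alpha_u^\pm+2\mu_{\tau_v}.$$
Summing over $v$ gives $(4\Lambda(1+\log N)+2)\mu=\mu/(2\delta)$. ∎

### Proof of Proposition 3.1

Enumerate the children of the root and the vector $c(S)\le B$. These are described by a small number of integers. Every run below returns a feasible set or nothing, and we output the best set found. It suffices to consider the run with the correct guesses.

For each internal node $v$, maintain a list of *chains*. A chain consists of one template at $v$ and one at each ancestor of $v$. Let $\mathcal L_v$ be the set of templates at $v$ that occur in these chains.

We maintain the following invariant. There is one family $(\tau_v)$ of templates matched by $S$ such that, for each $v$, its restriction to the path from $v$ to the root is in the list of $v$.

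Initially, use empty reference sets, take the children as pieces, and list all choices of counts. The invariant holds, with total width at most $N^2$.

In each round, update every chain in all possible ways. For each node $w$ on its path:

1. Guess the cost of $S$ in each interval cell of $w$.
2. Guess the inputs $r_Q$ and $\mathbf b$ for each child of $w$.
3. Compute $T'_w$ as in Section 3.4, using the templates in the old chain and the old lists.
4. Guess new pieces and counts, which gives a new template with reference set $T'_w$.

Guesses that lead to an infeasible subproblem are discarded.

Correct guesses, applied to a correct chain, produce the sets $T'_w$ of Lemma 3.4. These sets are the same for all correct chains through $w$. With the pieces of Lemma 3.2(ii), the invariant is preserved and the total width is at least halved.

The guesses for one chain consist of a small number of integers. Each round therefore multiplies the list sizes by at most $\exp((d\log N)^{O(1)})$. After $2\log N+1$ rounds, the list sizes and the running time still have this form, by Lemma 3.3. The total width is now an integer below one, so it is zero.

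Finally, run $\mathrm{Solve}$ at the root with cost $c(S)$. Its output satisfies (4), and hence has value at least $F(S)$. ∎

### Proof of Theorem 3.1

By convexity, for $m=0,\dots,n$ we can write
$$g(m/n)=\sum_{q=0}^{n-1}\lambda_q(m-q)_+,\qquad\lambda_q\ge0,\quad\sum_q\lambda_q\le1.$$
Let $H=\lceil(2+4n^2)/\epsilon\rceil$. Compute integers $n_q\ge0$ with $0\le\lambda_q-n_q/H\le2/H$. Put $\tilde a_i=\lfloor Ha_i\rfloor$ and $\tilde b_i=\lfloor Hb_i\rfloor$.

Let $m_t(S)$ count the individuals whose rounded outcome under $S$ exceeds $t$. By (1), the function
$$\tilde\rho(S)=H^{-2}\sum_{t=0}^{H-1}\sum_qn_q\,(m_t(S)-q)_+$$
is within $(1+2n^2)/H\le\epsilon/2$ of $\rho_g(W^S)$. In maximizing it, we may leave untreated everyone with $\tilde b_i\le\tilde a_i$.

Represent each remaining individual by the interval $[\tilde a_i,\tilde b_i]$, with weight zero and cost $c_i$. For each $t$ and $q$, place $n_q$ points near $t+\frac12$, each with cost zero and weight $m_t(\emptyset)-q$. Perturb the positions so that they are distinct, and relabel them by rank.

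Given the selected intervals $S$, such a point contributes $m_t(S)-q$ if it is selected. Maximizing $F$ over the points therefore gives $H^2\tilde\rho(S)$. There are at most $H^2$ points, so $N$ is polynomial in $nC/\epsilon$. Proposition 3.1 now gives the result. ∎

### Proof of Theorem 4.1

*Step 1: From cliques to tests.* Take a graph on $[m]$ with adjacency indicator $\mathrm{adj}$, and let $k,m\ge2$ and $r=2k$. For $s\in[m]^r$ and $i\le k$, put $D_i=m+1-s_i-s_{k+i}$. Define
$$\Psi(s)=\sum_{i<i'\le k}\big[\mathrm{adj}(s_i,s_{i'})+2s_{i'}D_i\big]-(2km+k^2)\sum_{i\le k}D_i^2 .$$
If some $D_i\neq0$, then $\Psi(s)<0$. Hence $\max\Psi=\binom k2$ exactly when the graph has a $k$-clique.

The function $\Psi$ is a sum of integer functions of one variable and of two variables. All mixed second differences of the two-variable terms are nonpositive, because those of $\mathrm{adj}$ are at most $2$.

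A *test* $e$ is a condition "$s_j\ge a$ and $s_{j'}\le b$", where either $j<j'$, or $j=j'$ and $a=b$. For $j<j'$, $a\ge2$ and $b<m$, its indicator has a single nonzero mixed difference, equal to $-1$. Each two-variable term is therefore a nonnegative integer combination of tests, plus one-variable terms. Up to a constant, the one-variable terms are nonnegative integer combinations of tests with $j=j'$. So, up to a constant, $\Psi$ equals
$$\mathrm{val}(s)=\sum_ey_e\mathbf 1\{s\text{ passes }e\},$$
where the $y_e$ are positive integers and $U=\sum_ey_e$ is polynomial in $k$ and $m$. Write $\mathrm{OPT}=\max\mathrm{val}\ge1$.

*Step 2: One equation forces $r$ choices.* Let $K_j=4^r+2^{j-1}$ for $j=1,\dots,r$, and let $K=\sum_jK_j$. We claim that
$$n_j\in\mathbb Z_+\ \text{ and }\ \sum_jn_jK_j=K\quad\Longrightarrow\quad n_1=\dots=n_r=1. \tag{7}$$
Comparing magnitudes gives $\sum_jn_j=r$, and so $\sum_jn_j2^{j-1}=2^r-1$. If a power were repeated, merging equal powers would write $2^r-1$ with fewer than $r$ binary ones. This is impossible.

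*Step 3: The population.* Put $L=mK+1$ and $\eta=1/(100U^2L^2)$. Each type $i$ of individual has an interval $I_i\subseteq[0,L]$, a size $\omega_i$ and a parameter $\chi_i$.

- *Blocks* $(j,a)\in[r]\times[m]$ have consecutive intervals of length $K_j$, which fill $[0,L-1]$ in lexicographic order. They have $\omega=1$ and $\chi=K_j$.
- *Probes* correspond to tests. The interval of probe $e$ is the union of the blocks from $(j,a)$ through $(j',b)$. With $K_e=K_j+\dots+K_{j'}$, it has $\omega=\eta y_e$ and $\chi=\eta y_e(2K_e-1)$.
- The *filler* has interval $[L-1,L]$, $\omega=3\eta UL$ and $\chi=0$.

Each of $\sum\omega_i$, $\sum\omega_i|I_i|$ and $\sum\chi_i$ is at most $L$.

Fix a rational $p_0$ in the interval of Assumption 1. Then $g'(p_0)>0$. Let
$$\beta=\frac{\eta}{C_gL^4},\qquad\xi=\frac{\beta g''(p_0)}{2g'(p_0)},$$
where $C_g$ is a large integer depending only on $g$.

Type $i$ has population share $\beta\omega_i$. Its untreated and treated outcomes are the endpoints of $I_i$ divided by $L$. A share $p_0$ of the population has both outcomes equal to one, and everyone else has both equal to zero.

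Suppose that a fraction $x_i$ of each type is treated. Let $z_0(t)$ be the total size of the types whose interval starts after $t$, and let $z=z_0+\sum_i\omega_ix_i\mathbf 1_{I_i}$. Then $0\le z\le L$ and $\mathbb P(W>t/L)=p_0+\beta z(t)$ for almost every $t\in[0,L]$. Taylor's theorem gives
$$\rho_g(W)=g(p_0)+\frac{\beta g'(p_0)}L\left[\int_0^L(z+\xi z^2)\,dt+O_g(\beta^2L^4)\right].$$
For large $C_g$, the remainder in brackets is at most $\xi\eta/32$ in absolute value, and $3\xi L^2\le\eta$.

Let the cost of treating all of type $i$, and the budget, be
$$c_i=\omega_i|I_i|+\xi\Big(2\omega_i\int_{I_i}z_0+\chi_i\Big),\qquad B=K+2\eta UL.$$
The terms containing $\xi$ total at most $3\xi L^2\le\eta$. Write $c(x)=\sum_ic_ix_i$. Up to a constant, the integral in the Taylor expansion equals
$$\Gamma(x)=c(x)+\xi\,\Pi(x),\qquad \Pi(x)=\int\Big(\sum_i\omega_ix_i\mathbf 1_{I_i}\Big)^2-\sum_i\chi_ix_i.$$
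Let $\sigma_e(x)$ be the sum of $K_jx_{ja}$ over the blocks inside probe $e$. Expanding the square,
$$\Pi(x)=-\sum_{j,a}K_jx_{ja}(1-x_{ja})+\eta\sum_ey_ex_e\big(2\sigma_e(x)-2K_e+1\big)+R(x), \tag{8}$$
where $0\le R(x)\le10\eta^2U^2L^2$.

*Step 4: A good allocation.* Take $s$ with $\mathrm{val}(s)=\mathrm{OPT}$. Treat the blocks $(j,s_j)$ and the probes of the tests that $s$ passes. This costs between $K$ and $K+\eta UL+\eta$, so a fraction of the filler exhausts the budget. By (8),
$$\Gamma\ge B+\xi\eta\,\mathrm{OPT}.$$

*Step 5: Decoding.* Suppose that $c(x)\le B$ and
$$\Gamma(x)\ge B+\xi\eta(\mathrm{OPT}-\tfrac14). \tag{9}$$
Then $\Pi(x)\ge\eta(\mathrm{OPT}-\frac14)>0$. The last two terms of (8) total at most $3\eta UL$.

Round each block fraction to the nearest integer $\tilde x_{ja}$. Since $|x-\tilde x|\le2x(1-x)$, we obtain
$$\sum_{j,a} K_j|x_{ja}-\tilde x_{ja}|\le6\eta UL.$$
Also $B-3\xi\eta UL\le c(x)\le B$, and $c(x)$ is within $5\eta UL$ of $\sum K_jx_{ja}$. Hence
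$$\Big|\sum_{j,a} K_j\tilde x_{ja}-K\Big|\le14\eta UL<1.$$
By (7), $\tilde x$ selects exactly one block $(j,s_j)$ for each $j$.

The number $2\sigma_e(\tilde x)-2K_e+1$ equals one if $s$ passes $e$, and is negative otherwise. So (8) gives
$$\Pi(x)\le\eta\,\mathrm{val}(s)+12\eta^2U^2L+10\eta^2U^2L^2\le\eta\big(\mathrm{val}(s)+\tfrac14\big).$$
Thus $\mathrm{val}(s)\ge\mathrm{OPT}-\frac12$, and $s$ is optimal.

*Step 6: Discretization.* Take a rational $\zeta$ between $\xi\eta/(200L)$ and $\xi\eta/(100L)$. Round each $c_i/\omega_i$ upward, by at most $2\zeta$, to a multiple of $\zeta$. Finite differences of $g$ give $\xi$ to the required accuracy in polynomial time.

Choose $n$ so that all population shares are multiples of $1/n$. An individual of type $i$ then has the rounded cost divided by $n\beta$, which is an integer multiple of $\zeta/(n\beta)$. Every allocation that is feasible for these costs satisfies $c(x)\le B$.

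All the parameters and their reciprocals are at most $2^{O(k)}m^{O(1)}$. We may therefore choose $n=2^{O(k)}m^{O(1)}$ large enough for three things to hold:

- the costs, in units of $\zeta/(n\beta)$, are at most $n$;
- the allocation of Step 4, with slightly less filler, is feasible and has $\Gamma\ge B+\xi\eta(\mathrm{OPT}-\frac18)$;
- $n^{-\theta}\le\beta g'(p_0)\xi\eta/(16L)$.

Allowing twice for the Taylor remainder, every allocation with regret at most $n^{-\theta}$ satisfies (9). It therefore decides the clique problem. This proves the second assertion of the theorem.

For the first assertion, split a graph with $\nu$ vertices into $k=\lceil\sqrt\nu\rceil$ parts of size at most $k$. Form a new graph whose vertices are the proper 3-colorings of the parts, and join compatible colorings of different parts. It has $m\le k3^k$ vertices, and it has a $k$-clique exactly when the original graph is 3-colorable. Now $n=2^{O(\sqrt\nu)}$, so $n^{o(\log n)}=2^{o(\nu)}$. This contradicts ETH. ∎

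### Proof of Theorem 4.2

*The measure.* For each $m\ge2$, number the elements and the unordered pairs of $[m]$ as $o=1,\dots,M$, where $M\le m^2$. Put
$$\beta=\frac1{4m^3(m+1)},\qquad p_o=\frac1{m+1}+2o\beta,\qquad\psi_o(p)=\Big(1-\frac{4(p-p_o)^2}{\beta^2}\Big)_+^2 .$$
These functions are continuously differentiable and have disjoint supports inside $(\frac1{m+1},\frac1m)$. They satisfy $|\psi_o''|\le32/\beta^2$ almost everywhere. So each function
$$g_{m,uv}(p)=p^2+\frac{\beta^2}{32}\big(\psi_u+\psi_v-\psi_{uv}\big)(p)$$
is convex, with slope in $[0,2]$.

Let $\rho^\star$ be the infimum of Gini welfare and of the spectral measures of all the $g_{m,uv}$. It is law invariant, coherent and finite on $L_1$.

*The reduction.* We reduce from deciding whether a graph on $[m]$ has a vertex cover of size $k\le m$. Let $\tau=m^{-3}$. Lay out consecutive intervals $J_M,\dots,J_1$, starting at zero. A vertex $u$ gets length $\tau/(2p_u-\beta)\in[\tau,m\tau]$. A pair gets length $\tau$ if it is an edge, and length zero otherwise.

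Take $n$ to be a multiple of $1/\beta$. Let the survival function of the untreated outcomes equal $p_u-\beta$ on $J_u$, $p_{uv}$ on $J_{uv}$, and zero afterwards. At least $\beta n$ individuals sit at the left end of each $J_u$. Treatment moves exactly $\beta n$ of them to its right end and affects nobody else. Costs equal one, and the budget is $k\beta n$.

Let $x_u$ be the treated fraction of group $u$, so that $\sum_ux_u\le k$. Put $\phi_u=|J_u|\,\psi_u(p_u-\beta+\beta x_u)$. The functions $\psi_o$ belonging to other values of $m$ vanish at every survival probability that occurs. Hence, up to a constant,
$$\rho^\star=\tau\beta\sum_ux_u-\beta^2\sum_u|J_u|x_u(1-x_u)-\frac{\beta^2}{32}\max_{uv}\big(|J_{uv}|-\phi_u-\phi_v\big)_+ .$$
Here $\phi_u\ge\tau$ if $x_u=1$, and $\phi_u=0$ if $x_u\le\frac12$. A vertex cover of size $k$ therefore gives the value $\tau\beta k$.

Conversely, suppose that the value exceeds $\tau\beta k-\tau\beta^2/(32m)$. Then each $x_u$ is within $1/(16m)$ of zero or one, so at most $k$ of them round to one. These vertices cover every edge, since an uncovered edge costs $\tau\beta^2/32$. A polynomially large $n$ satisfies $n^{-\theta}<\tau\beta^2/(32m)$, which completes the reduction. ∎

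### Proof of Corollary 4.1

(i) Run the algorithm of Theorem 3.1 with budget $\lfloor n\kappa\rfloor$ and $\epsilon=1/n$, obtaining $\hat S$. With the notation of its proof, put $\tilde g(p)=\sum_q(n_q/H)(np-q)_+$. This function is convex, $L_g$-Lipschitz, and uniformly within $O(L_g/n)$ of $g$.

Let $\mathcal U$ be the class of concave, nondecreasing, $L_g$-Lipschitz functions on $[0,1]$ with $u(0)=0$. Put
$$\psi(u)=\int_0^1\max_{p\in[0,1]}\{u'(t)p-\tilde g(p)\}\,dt.$$
Convex duality at each $t$ gives
$$\int_0^1\tilde g(\mathbb P(W>t))\,dt=\max_{u\in\mathcal U}\{\mathbb Eu(W)-\psi(u)\}.$$
The maximum is attained by taking $u'(t)$ to be a one-sided derivative of $\tilde g$ at $\mathbb P(W>t)$. Let $\hat u$ be this maximizer for $W^{\hat S}$.

For fixed $u$, maximizing the right side over rules is a fractional knapsack problem. It is solved by the index $(u(b)-u(a))/c$, with costless gains served first. Its value is
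$$J(u)=\mathbb Eu(a)-\psi(u)+\inf_{p\ge0}\big\{p\kappa+\mathbb E\,(u(b)-u(a)-pc)_+\big\}.$$
Let $J_n$ be the sample version of $J$. A fractional knapsack has an optimum with at most one fractional individual, so $J_n(\hat u)\ge\sup J_n-O(L_g/n)$. The population regret is therefore at most
$$2\sup_{u\in\mathcal U}|J_n(u)-J(u)|+O(L_g/n).$$

The class $\mathcal U/L_g$ has sup-norm entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Corollary 2.7.10). For each fixed $u$, the functions $(u(b)-u(a)-pc)_+/L_g$ lie in $[0,1]$ and are monotone in $p$, so $O(\epsilon^{-2})$ brackets of $L_2$-size $\epsilon$ cover them. Both classes of integrands in $J$ thus have bracketing entropy $O(\epsilon^{-1/2})$ after scaling.

For a bounded class, the expected uniform deviation is at most a constant times the bracketing integral divided by $\sqrt n$ (ibid., Theorem 2.14.2). Hence $\mathbb E\sup|J_n-J|=O(L_g/\sqrt n)$.

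(ii) Give the learner a sample from the population constructed in the proof of Theorem 4.1, with the rounded costs. Its index determines a feasible vector $x$ of treated fractions. For a sufficiently large sample of size $2^{O(k)}m^{O(1)}$, Markov's inequality shows that (9) holds with probability at least $2/3$. Step 5 applies to fractional $x$, so this decides the clique problem with bounded error. The reduction from 3-colorability then contradicts randomized ETH. ∎
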